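\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ld}{\mathcal{L}}
\newcommand{\ud}{\mathcal{U}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rub}{R_{\max}}
\newcommand{\vub}{V_{\max}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\asel}{\alpha_{\mathrm{sel}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\Large\textbf{A Short Proof and a Correction of the Regret Bounds\\ for Semi-pessimistic Reinforcement Learning}}
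\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-pessimistic reinforcement learning replaces missing rewards by a lower confidence bound, then runs an ordinary offline algorithm. Zhu et al.\ (2025) state regret bounds for its model-free and model-based versions. We give a short, self-contained analysis of both. The imputed reward is treated as known, all regression errors are absorbed into one auxiliary reward, and one exponential moment controls the sampling error. The original statements need a correction. Under pointwise confidence bounds, their term in the significance level $\alpha$ is too small, and a two-state example violates both inequalities. We show that this term must carry a reachability coefficient, with sharp linear dependence. All other terms are recovered, most of them with a better dependence on the horizon or the sample size. The model-free inequality follows as originally stated when the confidence bound is simultaneous, or when $\alpha\le(\ln n)^2/n$ for sample size $n$.
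\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) chooses a policy from logged transitions, with no opportunity to experiment. Often only a few of those transitions come with a reward. Motivated by deep brain stimulation, \citet{zhu2025} proposed \emph{semi-pessimistic pseudo labeling} (SPL) for this situation. SPL labels every transition with a lower confidence bound for the reward, and applies no further pessimism. Their main theorem bounds the regret of SPL with fitted Q-iteration (FQI), and a companion theorem treats model-based planning. In both, the labeled data need to cover only the optimal policy.

Three lines of work are relevant; see \citet{jiang2025} for a survey of offline RL. The first studies how regression errors accumulate in fitted dynamic programming \citep{munos2007,munos2008,antos2008,chen2019}. The second uses pessimism to weaken coverage requirements \citep{jin2021}. The third imputes rewards for unlabeled transitions \citep{yu2022,hu2023}. These results do not directly give the SPL bound, which combines a data-dependent reward, dependent observations, coverage of discounted visitation distributions only, and confidence bounds that hold one state-action pair at a time.

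In this article, we give an elementary analysis of SPL. First, we prove the model-free bound from one regression lemma and three short steps. The only concentration result we import is Hoeffding's lemma. Second, the same decomposition gives the model-based bound in a few lines. Third, we show that the two theorems of \citet{zhu2025} are false as printed, so that no proof can reproduce them for every $\alpha$. The defect is confined to the term in $\alpha$. We prove a corrected term under their conditions, and we identify three cases in which the printed model-free inequality follows unchanged.

Section~\ref{sec:setup} gives the setting and the original bound. Section~\ref{sec:spl} presents the idea of the proof and the algorithms. Section~\ref{sec:regret} states the results and compares them with earlier work. Section~\ref{sec:example} contains the counterexample, and Section~\ref{sec:disc} an extension. Proofs are in the Appendix.

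\section{Problem Setup and the Original Bound}
\label{sec:setup}

\subsection{Problem setup}

Consider a Markov decision process (MDP) with states $\cS$, actions $\cA$, mean reward $R$, transition kernel $\cP$ and discount factor $\gamma\in(0,1)$. For a stationary policy $\pi$ and an initial distribution $\mu$, put
\[
d^\pi_\mu(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\prob^\pi(S_t=s,A_t=a\mid S_0\sim\mu).
\]
Write $\ip{d}{g}$ for the integral of $g$ against $d$, and $\|g\|_d=\ip{d}{g^2}^{1/2}$. Policies are evaluated from an arbitrary initial distribution $\nu$ by $J(\pi)=\ip{d^\pi_\nu}{R}/(1-\gamma)$, and $\pi^*$ is an optimal policy. Coverage is measured from a reference distribution $\rho_0$, and we abbreviate $d^\pi=d^\pi_{\rho_0}$. As in the proofs of \citet{zhu2025}, we take $\bar c=\inf_s\rho_0(s)>0$. Hence $|\cS|\le1/\bar c$. The action space is finite too, as Assumption~\ref{a:cov} below forces. Since $\mu\le\rho_0/\bar c$ for every distribution $\mu$,
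\begin{equation}\label{eq:start}
d^\pi_\mu\le d^\pi/\bar c .
\end{equation}

The data $\cd=\ld\cup\ud$ consist of $n\ge2$ tuples $O_i=(X_i,S_i')$, where $X_i$ is a state-action pair and $S'_i$ has law $\cP(\cdot|X_i)$ given $X_i$. Rewards are observed in $\ld$ and missing in $\ud$. Let $d_\ld$ and $d_\cd$ be the state-action distributions of $\ld$ and $\cd$. \citet{zhu2025} define these as empirical distributions, while their regression lemma treats $d_\cd$ as the expectation of the empirical distribution. Our results hold under either reading.

\subsection{The original bound and its difficulties}
\label{sec:orig}

Let $f$ denote the imputed reward, written $\widehat R_{\rm SPL}$ in \citet{zhu2025}. In the notation of Assumptions~\ref{a:cov} to~\ref{a:comp} below, their Theorem~1 asserts that the regret $\E[J(\pi^*)-J(\hpi)]$ after $K$ rounds of FQI is at most
\begin{equation}\label{eq:orig}
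\begin{split}
\frac{2\gamma^K\vub}{1-\gamma}+\frac{2\alpha\rub}{(1-\gamma)^2}
&+\frac{c_1\sqrt{B^*_\ld}}{(1-\gamma)^2}\,\E\|R-f\|_{d_\ld}\\
&+\frac{c_1\vub\sqrt{B_\cd\ln(n)\,[\ln(|\cF||\cQ|)+\ln(n)]}}{(1-\gamma)^2\sqrt n}
\end{split}
\end{equation}
for some constant $c_1$. In their proof, $c_1$ depends on $\bar c$ and on the mixing constants. We have made explicit the expectation of the random reward error.

Their argument unrolls two Bellman recursions, each carrying both reward and regression errors. It also makes two interchanges that are not justified. It bounds an expectation involving the learned policy $\hpi$ by a supremum of expectations over fixed policies, although $\hpi$ depends on $f$. It also bounds $\ip{d_\cd}{\max_k e_k^2}$, where $e_k$ is the regression error in round $k$, by a lemma that controls only $\ip{d_\cd}{e_k^2}$. The second interchange can be avoided. The first leads to a false conclusion.

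\section{Semi-pessimistic Pseudo Labeling}
\label{sec:spl}

\subsection{Our proof: key idea}

We compare the iterates with the optimal Q-function for the reward $f$, rather than for $R$. The value of a policy is linear in the reward, so the passage from $f$ to $R$ takes one identity and never enters a recursion. Moreover, $f$ cancels from the regression noise, so its dependence on the data does not matter there.

Next, if every regression error has $L^2(d_\cd)$ norm at most $\varepsilon$, then all of them are bounded pointwise by the same function $b=\varepsilon/\sqrt{d_\cd}$. Their accumulated effect is therefore at most the optimal value of the MDP \emph{with reward $b$}. That value is attained by one stationary policy, to which the coverage condition applies directly.

\subsection{Coverage and uncertainty quantification}

\begin{assumption}[Semi-coverage]\label{a:cov}
There are constants $B^*_\ld$ and $B_\cd$ such that, almost surely, (a) $d^{\pi^*}\le B^*_\ld\,d_\ld$, and (b) $d^\pi\le B_\cd\,d_\cd$ for every policy $\pi$.
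\end{assumption}

\begin{assumption}[Pointwise uncertainty quantification]\label{a:uq}
For each pair $(s,a)$, we have $\prob\{f(s,a)>R(s,a)\}\le\alpha$.
\end{assumption}

\citet{zhu2025} construct $f$ from an auxiliary predictor and a feature map. They regress the predictor's residuals on the features over $\ld$, regress its predictions on the features over $\ud$, add the two least squares fits, and subtract a multiple of the sandwich standard error. Our upper bounds do not depend on this construction.

The regret depends on how often the confidence bound fails \emph{at the pairs that the learned policy visits}. Accordingly, define
\[
\asel=\E\,\ip{d^{\hpi}_\nu}{\mathbb I(f>R)},\qquad
C=\sum_{s,a}\sup_\pi d^\pi_\nu(s,a).
\]
The coefficient $C$ is the discounted version of the cumulative reachability, or coverability, of \citet{xie2023}.

\begin{lemma}\label{lem:sel}
Under Assumptions~\ref{a:cov} and~\ref{a:uq}, every data-dependent policy satisfies $\asel\le C\alpha\le B_\cd\alpha/\bar c$. If the confidence bound is simultaneous, meaning $\prob(f\le R\text{ everywhere})\ge1-\alpha$, then $\asel\le\alpha$.
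\end{lemma}

\subsection{The two algorithms}

The \emph{model-free} algorithm starts from $\hQ_0=0$ and, for $k=1,\dots,K$, computes
\[
\hQ_k\in\mathop{\arg\min}_{Q\in\cQ}\ \sum_{i=1}^n\Big\{f(X_i)+\gamma\max_a\hQ_{k-1}(S_i',a)-Q(X_i)\Big\}^2 .
\]
It returns a policy $\hpi$ that is greedy for $\hQ_K$. The \emph{model-based} algorithm estimates a kernel $\widehat\cP$. As in the original analysis, its output $\hpi$ is taken to be optimal for the MDP with reward $f$ and kernel $\widehat\cP$.

\section{Regret Analysis}
\label{sec:regret}

\subsection{Regularity conditions}

Let $\beta(q)$ be the largest, over $j$, of the total variation distances between the joint law of $(O_i)_{i\le j}$ and $(O_i)_{i\ge j+q}$ and the product of their two laws.

\begin{assumption}[Boundedness]\label{a:bd}
We have $|R|\le\rub$ and $|f|\le\rub$. In the model-free case, $|Q|\le\vub=\rub/(1-\gamma)$ for all $Q\in\cQ$.
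\end{assumption}

\begin{assumption}[Mixing]\label{a:mix}
For some $\kappa>0$ and $\rho\in(0,1)$, we have $\beta(q)\le\kappa\rho^q$ for all $q$.
\end{assumption}

\begin{assumption}[Finite classes and completeness]\label{a:comp}
The classes $\cF$ and $\cQ$ are finite, $f\in\cF$ almost surely, and $\cQ$ contains the initial value $0$. For all $r\in\cF$ and $Q\in\cQ$, the function $r(s,a)+\gamma\sum_{s'}\cP(s'|s,a)\max_{a'}Q(s',a')$ lies in $\cQ$.
\end{assumption}

These are the conditions of \citet{zhu2025}. They use $0\in\cQ$ implicitly, when they apply completeness in the first round. Without it, our proof can be started at $k=1$, with $2\gamma^{K-1}$ in place of $\gamma^K$. The data need not be stationary.

\subsection{Main theorems}

\begin{theorem}[Model-free regret]\label{thm:mf}
Under Assumptions~\ref{a:cov} to~\ref{a:comp}, the regret $\E[J(\pi^*)-J(\hpi)]$ of the model-free algorithm is at most
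\begin{equation}\label{eq:mf}
\frac{2\gamma^K\vub}{1-\gamma}+\frac{2\asel\rub}{1-\gamma}
+\frac{\sqrt{B^*_\ld}\;\E\|R-f\|_{d_\ld}}{\sqrt{\bar c}\,(1-\gamma)}
+\frac{c\,\vub\sqrt{B_\cd\ln(n)\ln(2|\cQ|)}}{\bar c\,(1-\gamma)^2\sqrt n},
\end{equation}
where $\asel\le C\alpha$ and $c$ depends only on $\kappa$ and $\rho$.
\end{theorem}

We compare the four terms with those of \eqref{eq:orig}. The initialization term is identical. The second term contains the correction, as it has $\asel$ in place of $\alpha/(1-\gamma)$. The reward estimation term is smaller by a factor $1-\gamma$. The regression term no longer involves $|\cF|$ or the additive $\ln(n)$.

For the next result, let $\mathrm{TV}(s,a)$ be the total variation distance between $\widehat\cP(\cdot|s,a)$ and $\cP(\cdot|s,a)$, and let $\|\cP-\widehat\cP\|_{d_\cd}=(\E\|\mathrm{TV}\|^2_{d_\cd})^{1/2}$.

\begin{theorem}[Model-based regret]\label{thm:mb}
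Under Assumptions~\ref{a:cov} to~\ref{a:bd}, the regret of the model-based algorithm is at most
\[
\frac{2\asel\rub}{1-\gamma}
+\frac{\sqrt{B^*_\ld}\;\E\|R-f\|_{d_\ld}+4\gamma\vub\sqrt{B_\cd}\,\|\cP-\widehat\cP\|_{d_\cd}}{\sqrt{\bar c}\,(1-\gamma)} .
\]
\end{theorem}

Theorem~2 of \citet{zhu2025} has the same term in $\alpha$ as \eqref{eq:orig}, and has $(1-\gamma)^2$ in the denominator of both estimation errors. We now record when the original inequalities are recovered.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a:cov} to~\ref{a:comp}, the bound \eqref{eq:orig} holds, with $c_1$ depending only on $\bar c$, $\kappa$ and $\rho$, in each of the following cases: (i) the confidence bound is simultaneous; (ii) $C\le1/(1-\gamma)$; (iii) $\alpha\le(\ln n)^2/n$. In cases (i) and (ii), the original model-based bound holds under Assumptions~\ref{a:cov} to~\ref{a:bd}.
\end{corollary}

In particular, the main qualitative conclusion of \citet{zhu2025} stands. When $\alpha$ is small enough and $K$ and $n$ are large, the regret is controlled by the reward error under $d_\ld$.

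\subsection{Comparison to existing analyses}

The closest analysis is that of \citet{zhu2025}. For the two theorems, they unroll four Bellman recursions, one along a nonstationary policy. We use a one-line induction instead. Their regression step uses a block coupling, a variance bound, Bernstein's inequality, a self-bounding argument, and a conversion from probability to expectation. Ours bounds the expectation directly. One point goes in the other direction. Inside the unspecified constant of the regression term, their calculation has $\bar c^{-1/2}$ where we have $\bar c^{-1}$. That calculation relies on the second interchange in Section~\ref{sec:orig}.

The next comparison is with the standard analysis of FQI \citep{munos2007,chen2019}; see \citet{haussmann2026} for a recent account. It requires coverage of the distributions reached at individual time steps by nonstationary policies. Such coefficients can exceed $B_\cd$ by a factor $1/(1-\gamma)$ \citep{xie2020}, so quoting that analysis would not give the last term of \eqref{eq:orig}. The auxiliary reward $b$ lets us work with $B_\cd$ itself.

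Finally, several of our ingredients are known. \citet{hu2023} separate reward error from offline learning error in linear MDPs, with a simultaneous confidence set and one horizon factor on the reward error. The telescoping identity is standard \citep{kakade2002,xie2020}. The bound for greedy policies is due to \citet{singh1994}, and the model-based step is the simulation lemma \citep{kearns2002}. \citet{heydari2014} bounds approximate value iteration by exact iterations with perturbed costs. The regression lemma uses the offset idea of \citet{liang2015}, together with the comparison of separated observations to independent ones \citep{yu1994,kuznetsov2017}. Our contribution is the envelope $b$, the short assembly of these tools, and the correction.

\section{A Counterexample}
\label{sec:example}

A greedy policy is attracted to the pairs at which the confidence bound fails. This is an instance of the spurious correlation discussed by \citet{jin2021}. The following environment shows its effect on \eqref{eq:orig}.

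Fix $\alpha\in(0,1/4]$ and integers $N\ge m\ge1$. Let $\cS=\{1,2\}$ and $\cA=\{0,\dots,m\}$, and let $\nu=\rho_0$ be uniform. Every transition leads to state $2$. The rewards are as follows.
\begin{center}
\begin{tabular}{c|cc}
 & action $0$ & actions $1,\dots,m$\\ \hline
state $1$ & $1/2$ & Bernoulli$(\alpha)$\\
state $2$ & $0$ & $-1$
\end{tabular}
\end{center}
The set $\ld$ has $N$ tuples at each pair $(s,0)$ and one tuple at every other pair. The set $\ud$ has $N^2$ tuples at every pair. All tuples are independent. Since the design is fixed, the two readings of $d_\ld$ and $d_\cd$ agree. Let $f$ be the estimator of \citet{zhu2025} with one indicator feature per pair and the ordinary sandwich variance. Let $\widehat\cP$ be the empirical kernel, which equals $\cP$.

\begin{proposition}\label{prop:ex}
There are classes $\cF$ and $\cQ$, not depending on $N$, for which Assumptions~\ref{a:cov} to~\ref{a:comp} hold with $\rub=1$, $B^*_\ld=4$ and $B_\cd=4(m+1)$. Moreover, $C=m+1$ and $\|R-f\|_{d_\ld}\le\sqrt{m/N}$. For every $K\ge1$, both algorithms satisfy
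\[
\E[J(\pi^*)-J(\hpi)]\ge\min(1,m\alpha)/16 .
\]
\end{proposition}

Take $\gamma=1/2$, $m=200$ and $\alpha=1/200$, and let $N,K\to\infty$. For any fixed $c_1$, the bound \eqref{eq:orig} tends to $8\alpha=1/25$, while the regret remains at least $1/16$. The original model-based bound fails in the same way. For $\gamma=1/2$ and any $m\le1/\alpha$, the regret is at least $C\alpha/32$. Hence the linear dependence on $C\alpha$ in Theorems~\ref{thm:mf} and~\ref{thm:mb} cannot be improved.

\section{Discussions}
\label{sec:disc}

The analysis confirms that, under semi-coverage, pessimism is needed only for the reward. It also shows that pointwise intervals need a multiplicity adjustment. Using level $\alpha/C$ is enough to make $\asel\le\alpha$, and $C$ is never larger than the Bonferroni factor $|\cS||\cA|$.

Both the original proof and ours use $\bar c>0$. That condition can be removed at the price of half a power of the horizon, by a per-step recursion in the style of \citet{munos2007} and \citet{chen2019}. This extension is not needed for any result above.

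\begin{proposition}\label{prop:inf}
Let $\cS$ be countable, $\cA$ finite and $\nu=\rho_0$. Suppose Assumptions~\ref{a:cov} to~\ref{a:comp} hold, with Assumption~\ref{a:cov}(b) including time-dependent policies. Then \eqref{eq:mf} holds with $\bar c$ replaced by $1$ and the last term multiplied by $4/\sqrt{1-\gamma}$.
\end{proposition}

\appendix
\section{Proofs}

\subsection{Notations}

A function of the state is also regarded as a function of $(s,a)$. Write $\cP v(s,a)=\sum_{s'}\cP(s'|s,a)v(s')$ and $MQ(s)=\max_aQ(s,a)$. For a bounded reward $r$, let $Q_r$ be the fixed point of the contraction $Q\mapsto r+\gamma\cP MQ$. Iterating from zero shows that $\|Q_r\|_\infty\le\|r\|_\infty/(1-\gamma)$, and that $Q_r\ge0$ if $r\ge0$. For bounded $v$, the sum $\sum_t\gamma^t\E^\pi[v(S_t)-\gamma v(S_{t+1})]$ telescopes, so
\begin{equation}\label{eq:tel}
\ip{d^\pi_\mu}{v-\gamma\cP v}=(1-\gamma)\ip{\mu}{v}.
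\end{equation}
Finally, define the regression errors and their largest norm by
\[
e_k=\hQ_k-(f+\gamma\cP M\hQ_{k-1}),\qquad \varepsilon=\max_{1\le k\le K}\|e_k\|_{d_\cd}.
\]

\subsection{Proof of Lemma~\ref{lem:sel}}

\begin{proof}
Bound $d^{\hpi}_\nu(s,a)$ by the nonrandom number $\sup_\pi d^\pi_\nu(s,a)$ and take expectations to get $\asel\le C\alpha$. By \eqref{eq:start}, that number is at most $B_\cd d_\cd(s,a)/\bar c$, so $C\le B_\cd/\bar c$. In the simultaneous case, $\ip{d^{\hpi}_\nu}{\mathbb I(f>R)}$ is at most $1$, and it vanishes with probability at least $1-\alpha$.
\end{proof}

\subsection{An auxiliary lemma}

\begin{lemma}\label{lem:reg}
Let $q=\lceil2\ln(n)/\ln(1/\rho)\rceil$. Under Assumptions~\ref{a:bd} to~\ref{a:comp},
\[
\E\,\varepsilon^2\le 32\,\vub^2\,(3q\ln|\cQ|+4\kappa)/n .
\]
\end{lemma}

\begin{proof}
Rescale so that $\vub=1$, and let $\mu_i$ be the law of $X_i$. Consider the at most $|\cQ|^3$ pairs $\theta=(h,Q)$ in which $Q\in\cQ$ and $h$ is a difference of two members of $\cQ$. For each, put
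\[
\xi_i=\gamma\{MQ(S_i')-\cP MQ(X_i)\},\qquad
Z_i(\theta)=\tfrac1{32}\big\{8h(X_i)\xi_i-3h(X_i)^2+\|h\|^2_{\mu_i}\big\}.
\]
Since $|h|,|\xi_i|\le2$, we have $|Z_i|\le2$.

Take $\theta=(e_k,\hQ_{k-1})$, which is one of these pairs because $\hQ_k-e_k\in\cQ$ by completeness. In round $k$, the residuals of $\hQ_k$ are $\xi_i-e_k(X_i)$, and those of its competitor $\hQ_k-e_k$ are $\xi_i$. Comparing the two sums of squares gives $\sum_ie_k(X_i)^2\le2\sum_ie_k(X_i)\xi_i$. Hence
\[
\sum_ie_k(X_i)^2+\sum_i\|e_k\|_{\mu_i}^2\le32\sum_iZ_i(\theta).
\]
The two sums on the left are $n\|e_k\|^2_{d_\cd}$ under the two readings of $d_\cd$. In either case, $n\varepsilon^2\le32\max_\theta\sum_iZ_i(\theta)$.

Now fix $\theta$. The lemma of \citet{hoeffding1963} states that $\E e^{t\xi}\le e^{t^2/2}$ if $\xi$ is centered and lies in an interval of length $2$. Apply it to $\xi_i$ given $X_i$, with $t=h(X_i)/4$, and then use $e^{-x}\le1-x/2$ on $[0,1]$. With $u=\|h\|_{\mu_i}^2/32$, this gives
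\begin{equation}\label{eq:mgf}
\E e^{Z_i(\theta)}\le e^{u}\,\E e^{-h(X_i)^2/16}\le e^u(1-u)\le1 .
\end{equation}

Split $\{1,\dots,n\}$ into its residue classes $I$ modulo $q$, and let $W_I=\max_\theta\sum_{i\in I}Z_i(\theta)$. If the tuples in $I$ were independent, Jensen's inequality and \eqref{eq:mgf} would give
\[
\E W_I\le\ln\sum_\theta\prod_{i\in I}\E e^{Z_i(\theta)}\le3\ln|\cQ| .
\]
Replace these tuples by independent copies, one at a time from the last. Each replacement changes their joint law by at most $\beta(q)$ in total variation. Since $|W_I|\le2|I|$, the actual tuples satisfy $\E W_I\le3\ln|\cQ|+4|I|^2\beta(q)$. Summing over $I$ yields $n\E\varepsilon^2\le32\{3q\ln|\cQ|+4n^2\beta(q)\}$, and $n^2\beta(q)\le\kappa$ by the choice of $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mf}}

\begin{proof}
\emph{Step 1: change the reward.} Write $d^*=d^{\pi^*}_\nu$, $\widehat d=d^{\hpi}_\nu$ and $G=\ip{d^*-\widehat d}{f}$. Then
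\begin{align}
(1-\gamma)\{J(\pi^*)-J(\hpi)\}&=\ip{\widehat d}{f-R}+\ip{d^*}{R-f}+G\nonumber\\
&\le2\rub\ip{\widehat d}{\mathbb I(f>R)}+\sqrt{B^*_\ld/\bar c}\;\|R-f\|_{d_\ld}+G,\label{eq:dec}
\end{align}
by the Cauchy--Schwarz inequality and $d^*\le B^*_\ld d_\ld/\bar c$.

\emph{Step 2: use greediness.} We have $f=(Q_f-MQ_f)+(MQ_f-\gamma\cP MQ_f)$. By \eqref{eq:tel}, the second bracket has the same mean under $d^*$ and $\widehat d$. The first bracket is nonpositive. Therefore
\begin{equation}\label{eq:greedy}
G\le\ip{\widehat d}{MQ_f-Q_f}\le2\ip{\widehat d}{M|\hQ_K-Q_f|},
\end{equation}
where the last step uses that $M\hQ_K=\hQ_K$ on the support of $\widehat d$.

\emph{Step 3: treat the errors as a reward.} Every pair has positive mass under some $d^\pi$, so $d_\cd>0$ everywhere. Put $b=\varepsilon/\sqrt{d_\cd}$. Then $|e_k|\le b$ for all $k$, and we claim that
\[
|\hQ_k-Q_f|\le\gamma^k\vub+Q_b .
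\]
This is clear for $k=0$. If it holds for $k-1$, then
\[
|\hQ_k-Q_f|\le b+\gamma\cP M|\hQ_{k-1}-Q_f|\le b+\gamma^k\vub+\gamma\cP MQ_b=\gamma^k\vub+Q_b .
\]
To bound $Q_b$, let $\sigma$ be a deterministic policy that is greedy for it, and let $d^\sigma_s$ be the visitation distribution of $\sigma$ from a state $s$. Apply \eqref{eq:tel} with $v=MQ_b$, then Cauchy--Schwarz, then \eqref{eq:start} and Assumption~\ref{a:cov}(b):
\[
(1-\gamma)MQ_b(s)=\ip{d^\sigma_s}{b}
\le\varepsilon\bigg\{\sum_{x\in\cS}\frac{d^\sigma_s(x,\sigma(x))}{d_\cd(x,\sigma(x))}\bigg\}^{1/2}
\le\varepsilon\sqrt{\frac{|\cS|B_\cd}{\bar c}}\le\frac{\varepsilon\sqrt{B_\cd}}{\bar c}.
\]
Thus \eqref{eq:greedy} gives
\[
G\le2\gamma^K\vub+\frac{2\varepsilon\sqrt{B_\cd}}{\bar c\,(1-\gamma)} .
\]
Insert this in \eqref{eq:dec} and take expectations. By Lemma~\ref{lem:reg}, $2\E\varepsilon\le c\vub\sqrt{\ln(n)\ln(2|\cQ|)/n}$ with $c$ depending only on $\kappa$ and $\rho$. This proves \eqref{eq:mf}, and Lemma~\ref{lem:sel} bounds $\asel$.
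\end{proof}

\subsection{Proof of Theorem~\ref{thm:mb}}

\begin{proof}
Inequality \eqref{eq:dec} holds for any policy, so it remains to bound $G$. Let $v^\pi$ be the value function of $\pi$ under $f$ and $\widehat\cP$, so that $|v^\pi|\le\vub$. Its Bellman equation and \eqref{eq:tel} give
\[
(1-\gamma)\ip{\nu}{v^\pi}=\ip{d^\pi_\nu}{f}+\gamma\ip{d^\pi_\nu}{(\widehat\cP-\cP)v^\pi}.
\]
In absolute value, the last term is at most $2\gamma\vub\ip{d^\pi_\nu}{\mathrm{TV}}\le2\gamma\vub\sqrt{B_\cd/\bar c}\,\|\mathrm{TV}\|_{d_\cd}$. Since $\hpi$ maximizes the left side, $G\le4\gamma\vub\sqrt{B_\cd/\bar c}\,\|\mathrm{TV}\|_{d_\cd}$. Take expectations in \eqref{eq:dec}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Since $\ln(2|\cQ|)\le\ln(|\cF||\cQ|)+\ln(n)$, only the term in $\asel$ needs attention. In cases (i) and (ii), Lemma~\ref{lem:sel} gives $\asel\le\alpha/(1-\gamma)$, which suffices for both algorithms. In case (iii),
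\[
\asel\le\min(1,B_\cd\alpha/\bar c)\le\sqrt{B_\cd\alpha/\bar c}\le\ln(n)\sqrt{B_\cd/(\bar cn)} .
\]
The second term of \eqref{eq:mf} equals $2\vub\asel$, so it is absorbed by the last term of \eqref{eq:orig}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}

\begin{proof}
The optimal policy always plays $0$. The coverage constants follow from $d_\ld(s,0)=N/(2N+2m)\ge1/4$ and $d_\cd\ge N^2/n\ge1/\{4(m+1)\}$. The state distribution does not depend on the policy, so $C=m+1$.

With indicator features, the auxiliary predictor cancels between the two fits, and their sum is the mean label at each pair. The labels at any one pair are all equal, so all regression residuals and both sandwich variances vanish. Hence $f(1,j)=Y_j$ for $j\ge1$, where $Y_1,\dots,Y_m$ are the independent Bernoulli$(\alpha)$ labels, and $f=R$ elsewhere. This gives Assumption~\ref{a:uq} and $\|R-f\|^2_{d_\ld}\le m/N$.

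Let $\cF$ consist of the $2^m$ possible values of $f$, and let $\cQ=\cF\cup\{0\}$. Every $Q\in\cQ$ has $MQ(2)=0$, so $\cP MQ=0$ and completeness holds. Boundedness and mixing are immediate. Every round of FQI fits its responses exactly and returns $f$. Also $Q_f=f$, so both algorithms are greedy for $f$. They choose a suboptimal action in state $1$ exactly when some $Y_j$ equals $1$. The regret is therefore
\[
\tfrac12\big(\tfrac12-\alpha\big)\{1-(1-\alpha)^m\}\ge\tfrac18(1-e^{-m\alpha})\ge\tfrac1{16}\min(1,m\alpha).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inf}}

\begin{proof}
Lemma~\ref{lem:reg} and Step~2 do not use $\bar c$. Since $\nu=\rho_0$, Lemma~\ref{lem:sel} and Step~1 hold with $1$ in place of $\bar c$. To replace Step~3, let $\|g\|_{(t)}=\sup_\pi\E^\pi|g(S_t,A_t)|$, where the supremum is over time-dependent policies started from $\rho_0$. The law of $(S_t,A_t)$ is at most $\gamma^{-t}B_\cd d_\cd/(1-\gamma)$. Hence $\|e_k\|_{(t)}\le\gamma^{-t/2}\eta$, where $\eta=\varepsilon\sqrt{B_\cd/(1-\gamma)}$. A policy may choose the maximizing action at time $t+1$, so
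\[
\|\hQ_k-Q_f\|_{(t)}\le\gamma^{-t/2}\eta+\gamma\|\hQ_{k-1}-Q_f\|_{(t+1)} .
\]
By induction, $\|\hQ_K-Q_f\|_{(t)}\le\gamma^K\vub+\gamma^{-t/2}\eta/(1-\sqrt\gamma)$. Then \eqref{eq:greedy} and $1-\sqrt\gamma\ge(1-\gamma)/2$ give
\[
\frac{G}{1-\gamma}\le2\sum_{t\ge0}\gamma^t\|\hQ_K-Q_f\|_{(t)}
\le\frac{2\gamma^K\vub}{1-\gamma}+\frac{8\varepsilon\sqrt{B_\cd}}{(1-\gamma)^{5/2}} .
\]
Conclude as in the proof of Theorem~\ref{thm:mf}.
\end{proof}

\end{document}
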